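\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[left=2 cm,right=2 cm,top=2.5 cm,bottom=2.5 cm]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of the Kolesnikov--Lysenko partition theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Kolesnikov and Lysenko described the optimal transportation plans between two atomless
measures on the line for a cost $c=\min\{l_1,\ldots,l_n\}$ with affine $l_i$.
Under a non-degeneracy condition, each optimal plan is carried by rectangles $I_i\times J_i$
whose sides partition the two axes and on which $c=l_i$.
We derive this from a single application of cyclical monotonicity.
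The partitions are given explicitly by shortest paths in a graph with $n$ vertices.
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on $\mathbb{R}$ without atoms, and let
$\Pi(\mu,\nu)$ be the set of their couplings. We consider the Monge--Kantorovich problem
\begin{equation}
\label{MK}
\text{minimize } \int c\,d\pi \ \text{ over } \pi\in\Pi(\mu,\nu),
\end{equation}
where
$$
c=\min\{l_1,\ldots,l_n\},\qquad l_i(x,y)=a_ix+b_iy+c_i .
$$
As usual, a solution $\pi$ is understood to have finite cost, that is, $c\in L^1(\pi)$.

The main theorem of Kolesnikov and Lysenko \cite[Theorem 2.7]{KL} says that, for
non-degenerate $l_i$, every solution is carried by at most $n$ rectangles whose sides partition
the axes and on each of which $c$ is affine. Their proof starts with two functions.
These are brought to a normal form, and a dividing point is found from a quantile equation and a
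no-crossing rule in the spirit of McCann \cite{McCann}. For general $n$, they show that
the restriction of the solution to each set $\{c=\min(l_i,l_j)\}$ is optimal for
$\min(l_i,l_j)$, and then intersect the quadrants obtained from the different pairs.

The closest work to this note is that of Wolansky \cite[Theorems 2.1 and 3.1]{W}, who treats
minima of finitely many functions of the form $p_i(x)+q_i(y)$. He constructs an optimal plan
from the cells on which $p_i+u_i$, respectively $q_i-u_i$, is smallest. The vector
$u\in\mathbb{R}^n$ maximizes a concave dual functional, so the argument needs a duality theorem,
differentiability of the functional and attainment of its maximum. Cells of this kind
appear earlier as power diagrams (see \cite{AHA}).

We use cells of the same form as Wolansky, but read the numbers $u_i$ directly off the support
of a solution. Neither a dual problem nor a reduction to pairs of functions is needed.
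The only input from transportation theory is the cyclical monotonicity of the support, which is also
used in \cite{KL}. Constructing potentials from shortest paths is a classical idea, due in this
context to Rockafellar \cite{Rockafellar} and Rochet \cite{Rochet}. Finite graphs whose edge lengths
are defined as infima are familiar in mechanism design (see \cite{GMV}).
What we add is the choice of lengths (\ref{lengths}), which produces both partitions at once.

One convention requires care. The theorem in \cite{KL} provides for rectangles of mass zero,
while Definition 2.6 there asks for non-empty sets of positive mass. We allow null sets, including
empty ones. Example \ref{null-example} shows that the assertion is false otherwise.
Remark \ref{proper-remark} deduces the form with positive masses, which for marginals of full
support is literally the statement of \cite{KL}.

\section{Results}

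\begin{definition}
The functions $l_1,\ldots,l_n$ satisfy condition {\bf (A)} if $a_i\ne a_j$ and $b_i\ne b_j$
whenever $i\ne j$.
\end{definition}

This is the non-degeneracy condition of \cite{KL}: each set $\{l_i=l_j\}$, $i\neq j$, is a line that is
neither horizontal nor vertical.

\begin{definition}
A set $S\subset\mathbb{R}^2$ is cyclically monotone if
\begin{equation}
\label{CM}
\sum_{t=1}^m c(x_t,y_t)\le\sum_{t=1}^m c(x_t,y_{t-1}),\qquad y_0:=y_m,
\end{equation}
for all $m\ge1$ and all $(x_1,y_1),\ldots,(x_m,y_m)\in S$.
\end{definition}

The support of a solution $\pi$ to (\ref{MK}) is cyclically monotone (see \cite[Section 2]{GM}).
We recall the standard argument, to make it clear that no lower bound on $c$ is required.
If (\ref{CM}) fails at some points of the support, then by continuity it fails for all choices of
$(x_t,y_t)$ in suitable bounded neighbourhoods $W_t$ of these points. Let $(X_t,Y_t)$ be independent
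random points with laws $\pi_t=\pi|_{W_t}/\pi(W_t)$, and let $\pi_t'$ be the law of $(X_t,Y_{t-1})$.
For small $\varepsilon>0$ the measure $\pi+\varepsilon\sum_t(\pi'_t-\pi_t)$ lies in $\Pi(\mu,\nu)$
and costs less than $\pi$, a contradiction.

Whenever we split the functions as $l_i(x,y)=f_i(x)+g_i(y)$, we have $c\le f_i+g_i$. The next lemma
finds a splitting for which, on $S$, this inequality also holds with unequal indices.

\begin{lemma}
\label{split-lemma}
Let $S\neq\emptyset$ be cyclically monotone. Then there are real numbers $u_1,\ldots,u_n$ such that
the functions
$$
f_i(x)=a_ix+u_i,\qquad g_i(y)=b_iy+c_i-u_i
$$
satisfy
\begin{equation}
\label{mixed}
c(x,y)\le f_j(x)+g_k(y)\qquad\text{for all }(x,y)\in S\text{ and all }j,k.
\end{equation}
\end{lemma}

\begin{proof}
Inequality (\ref{mixed}) means that $u_k\le u_j+w_{jk}$, where
\begin{equation}
\label{lengths}
w_{jk}=\inf_{(x,y)\in S}\bigl(a_jx+b_ky+c_k-c(x,y)\bigr)<+\infty .
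\end{equation}
Regard $w_{jk}$ as the length of the edge $j\to k$ in the complete directed graph on $\{1,\ldots,n\}$.
For any cycle $j_1\to\cdots\to j_m\to j_{m+1}=j_1$ and any points $(x_t,y_t)\in S$, regrouping the
terms gives
$$
\sum_{t=1}^m\bigl(a_{j_t}x_t+b_{j_{t+1}}y_t+c_{j_{t+1}}\bigr)
=\sum_{t=1}^m l_{j_t}(x_t,y_{t-1})
\ge\sum_{t=1}^m c(x_t,y_{t-1})
\ge\sum_{t=1}^m c(x_t,y_t).
$$
So every cycle has non-negative length. In particular $w_{jk}+w_{kj}\ge0$, and all $w_{jk}$ are finite.

Let $u_k$ be the least length of a path ending at $k$, with any starting vertex. The minimum exists,
because removing a cycle from a path does not increase its length. Appending the edge $j\to k$ to a
shortest path ending at $j$ gives $u_k\le u_j+w_{jk}$.
\end{proof}

\begin{definition}
A $(\mu,\nu)$-partition of order $k$ is a pair of decompositions
$$
\mathbb{R}=I_1\cup\cdots\cup I_k,\qquad \mathbb{R}=J_1\cup\cdots\cup J_k
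$$
into disjoint connected (possibly empty) sets with $\mu(I_i)=\nu(J_i)$ for all $i$.
It is called proper if all these masses are positive.
\end{definition}

We can now prove the main theorem. The hypothesis in \cite{KL} that each set $\{c=l_i\}$ has interior
points is not needed.

\begin{theorem}
\label{main-theorem}
Assume {\bf (A)} and let $\pi$ be a solution to {\rm(\ref{MK})}. Then there is a
$(\mu,\nu)$-partition of order $n$ such that
\begin{itemize}
\item[\rm 1)] $\pi\bigl(\bigcup_{i=1}^n I_i\times J_i\bigr)=1$,
\item[\rm 2)] $c=l_i$ everywhere on $I_i\times J_i$, for every $i$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{split-lemma} to the support $S$ of $\pi$. Put $x$ in $I_i$ if $i$ is the first index
minimizing $f_i(x)$, and put $y$ in $J_i$ if $i$ is the first index minimizing $g_i(y)$.
These sets partition the axes, and they are connected because they are defined by affine inequalities.
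On $I_i\times J_i$ we have $l_i=f_i+g_i\le f_j+g_j=l_j$ for all $j$, which is 2).

Let $(x,y)\in S$ and choose $i$ with $c(x,y)=l_i(x,y)=f_i(x)+g_i(y)$. Taking $k=i$, and then $j=i$,
in (\ref{mixed}), we get
$$
f_i(x)\le f_j(x)\ \text{ for all } j,\qquad g_i(y)\le g_k(y)\ \text{ for all } k.
$$
Hence $(x,y)\in I_i\times J_i$, unless two of the $f_j$ agree at $x$ or two of the $g_k$ agree at $y$.
By {\bf (A)} there are only finitely many such $x$ and $y$. Since $\mu$ and $\nu$ have no atoms,
1) follows. Finally, 1) gives $\mu(I_i)=\pi(I_i\times J_i)=\nu(J_i)$.
\end{proof}

\begin{remark}
\label{proper-remark}
On each axis, attach every maximal run of consecutive null intervals to an adjacent interval of
positive mass, and drop the indices of mass zero. After renumbering, this gives a proper
$(\mu,\nu)$-partition of order $k\le n$. The remaining sides have grown only by null sets.
So 1) still holds, and $c=l_i$ almost everywhere on $I_i\times J_i$ with respect to every measure
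in $\Pi(\mu,\nu)$, in particular $\mu\otimes\nu$. If $\mu$ and $\nu$ have full support, then $c=l_i$
on a dense subset of $I_i\times J_i$, and hence on all of it.
\end{remark}

For general marginals, a partition with property 2) cannot always be taken proper, or even made of
non-empty sets. Both examples below satisfy all the hypotheses of \cite[Theorem 2.7]{KL}.

\begin{example}
\label{null-example}
(a) Let $c=\min(x,y)$, and let $\mu$ and $\nu$ be uniform on $[0,1]$ and $[2,3]$. In a proper
partition, take the index $i$ for which $I_i$ is unbounded above. Then $I_i\times J_i$ contains
points with $x>y$. It also meets $[0,1]\times[2,3]$, where $x<y$. So $c$ coincides on it with
neither $x$ nor $y$.

(b) Let $c=\min\{-|x+2y|,\ 2-|2x+y|\}$, a minimum of four affine functions. Let $\mu$ be uniform
on $[-1,1]$ and let $\nu$ be standard Gaussian. Suppose that a $(\mu,\nu)$-partition of order $k$
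has no empty sets, that $m$ of its indices have positive mass, and that $c$ equals one of the four
functions on each of the corresponding $m$ rectangles. These rectangles meet the strip $|x|\le1$,
where $|2x+y|\le\frac12|x+2y|+\frac32$, so the function in question is $\pm(x+2y)$.
For fixed $y$ and large $|x|$ we have $c<-|x+2y|$. Hence the $m$ sides $I_i$ are bounded, and
$k\ge m+2$. On the other axis every null $J_i$ is a single point between two intervals of positive
mass, so $k\le 2m-1$. Thus $m\ge3$ and $k\ge5>n$.
\end{example}

For completeness we deduce the finite-dimensional reduction \cite[Theorem 2.9]{KL}.
The deduction is the one given there.

\begin{theorem}
Assume {\bf (A)} and let $\mu,\nu$ have finite first moments. Then the minimal value $K$ in
{\rm(\ref{MK})} is the minimum of
$$
F(\mathcal{P})=\sum_i\min_j\Bigl(a_j\int_{I_i}x\,d\mu+b_j\int_{J_i}y\,d\nu+c_j\,\mu(I_i)\Bigr)
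$$
over proper $(\mu,\nu)$-partitions $\mathcal{P}$ of order at most $n$.
\end{theorem}

\begin{proof}
If $\pi\in\Pi(\mu,\nu)$ is carried by the rectangles of $\mathcal{P}$, then
$$
F(\mathcal{P})=\sum_i\min_j\int_{I_i\times J_i}l_j\,d\pi\ \ge\ \int c\,d\pi\ \ge\ K .
$$
Every $\mathcal{P}$ admits such a measure, namely $\sum_i\mu|_{I_i}\otimes\nu|_{J_i}/\mu(I_i)$.
A solution to (\ref{MK}) exists, since $c$ is continuous and bounded below by a sum of continuous
functions of $x$ and of $y$ that are integrable with respect to $\mu$ and $\nu$
(see \cite[Theorem 4.1]{V}). For this solution and its partition from Remark \ref{proper-remark},
both inequalities are equalities.
\end{proof}

\end{document}
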